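# The Smoothing Limit and the Density of the Mixed Lognormal Estimator for Generalized Gamma Risks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixed lognormal estimator fits $\rho$ lognormal distributions with a common smoothing parameter $\sigma$ to $2\rho-1$ moments of a risk distribution. We ask how large $\sigma$ can be, and whether that is large enough for the density to converge. Let the risk density be proportional to $\lambda^{\alpha-1}\exp(-\lambda^\kappa)$ and let $\rho\to\infty$. The moments may be exact, or they may be estimated from $T$ policies with $\rho\le c\log T$ for a small constant $c$ (with $\rho\log\rho\le c\log T$ if $\kappa>1$). We show that the largest possible $\sigma^2$ is asymptotic to $c_\kappa/\rho$, with an explicit constant. If $\kappa>1$, a suitable $\sigma$ makes the density converge in $L^1$. If $\kappa<1$, the $L^1$ error tends to its maximum value 2 for every choice of $\sigma$. The gamma distribution, $\kappa=1$, is the critical case. There the estimator is inconsistent for every choice of $\sigma$, and its limiting error is given by a theta function.

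**Keywords:** Risk distribution, moment matrices, smoothing parameter, Gaussian quadrature, $L^1$ consistency.

**Abbreviated Title:** Smoothing Limit

## 1. Introduction

Let $N_1,\ldots,N_T$ be independent claim counts, each Poisson with a mean drawn from a risk distribution $F$ that has density $f$ and moments $m_k$. These moments are estimated by $\hat m_k=T^{-1}\sum_i N_i(N_i-1)\cdots(N_i-k+1)$. For $\sigma>0$ put

$$m_k^*=\hat m_k\exp(-k^2\sigma^2/2). \tag{1.1}$$

Call $(\rho,\sigma)$ *admissible* if the matrices $(m^*_{i+j})$ and $(m^*_{i+j+1})$, $0\le i,j<\rho$, are positive definite. There is then a unique distribution with $\rho$ masses $\pi_j>0$ at points $\beta_j>0$ whose moments are $m_k^*$ for $k\le2\rho-1$ (Lindsay, 1989). The estimator of Carriere (1993) has the density

$$\tilde f(\lambda)=\sum_{j=1}^\rho\pi_j\,\mathcal K(\lambda,\beta_j),\qquad \mathcal K(\lambda,x)=\frac{\exp\{-\log^2(\lambda/x)/2\sigma^2\}}{\lambda\sigma\sqrt{2\pi}}. \tag{1.2}$$

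If $(\rho,\sigma)$ is admissible, then for any smaller smoothing parameter the numbers (1.1) with $k\le 2\rho-1$ are moments of a lognormal mixture. So the admissible values of $\sigma$ form an interval $(0,\sigma_\rho)$.

Carriere proved that the estimated distribution function converges uniformly, but the figures in that paper show densities. Convergence of the density is a different matter. As $\rho$ grows the points $\beta_j$ move closer together, while the moment equations force the components to become narrower. We determine which effect wins for the generalized gamma densities

$$f(\lambda)=\frac{\kappa}{\Gamma(\alpha/\kappa)}\lambda^{\alpha-1}e^{-\lambda^\kappa},\qquad \alpha,\kappa>0. \tag{1.3}$$

We omit a scale parameter, since the construction commutes with rescaling and only the constant in Lemma 3 would change.

Theorem 4 shows that $\rho\sigma_\rho^2\to c_\kappa$, where $c_1\approx0.160$. Theorem 7 shows that an $L^1$ consistent choice of $\sigma$ exists if and only if $\kappa>1$. For gamma risks, the lower limit of the error is at least $1.39^{-\alpha}$ however $\sigma$ is chosen.

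Both theorems hold for exact moments, and almost surely for empirical moments when $\rho$ obeys the logarithmic bound of Lemma 3. For gamma risks every admissible $\rho$ is almost surely $O(\log T)$, because $2\rho-1\le\max N_i$, so this bound has the right order. We do not treat orders above the bound. In particular we do not treat the largest admissible order, which Carriere used in the consistency theorem.

Let us turn to earlier work. Lindsay (1989) estimated the common variance of a normal mixture by the first zero of a moment determinant, and Lindsay, Pilla and Basak (2000) used this device to approximate distribution functions. Curto and di Dio (2021) call the additive analogue of $\sigma_\rho^2$ a heat distance. The mixture (1.2) reappears as the lognormal form of the extended quadrature method of moments (Yuan, Laurent and Fox, 2012; Madadi-Kandjani and Passalacqua, 2015), where it is used to reconstruct densities. Ma, Wu and Yang (2024) bound the number of freely placed components needed to approximate a normal mixture with the same component variance. In our problem the locations are forced, and the main unknown is how much variance is allowed. We know of no earlier determination of the asymptotics of $\sigma_\rho$ or of the $L^1$ error of (1.2). Consistent series estimators of $f$ are given by Comte and Genon-Catalot (2015).

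The potential theory in Section 2 is standard (Saff and Totik, 1997), and (2.5) is the superposition formula of Buyarov and Rakhmanov (1999). The saddle point in Lemma 1b is that of the lognormal Laplace transform (Asmussen, Jensen and Rojas-Nandayapa, 2016), with the sign of the variance reversed. Deducing equal spacing of nodes from the sine kernel is an idea of Freud, developed by Levin and Lubinsky (2008).

## 2. A Deconvolved Moment Problem

Fix $0<\varepsilon<1/20$. The letters $c,C$ denote positive constants that may depend on $\alpha,\kappa,\varepsilon$ and may change from line to line. Throughout, $\sigma$ is sufficiently small and the integers $n,\rho$ are sufficiently large. Put

$$\tau=\kappa^2\sigma^2,\qquad Y=(e\tau)^{-1/\kappa},\qquad \delta=\tau^{2/3-\varepsilon}.$$

Define a linear functional on the powers $\lambda^k$, for real $k\ge0$, by

$$L(\lambda^k)=m_ke^{-(k+\alpha)^2\sigma^2/2}=\frac{\Gamma(s)e^{-\tau s^2/2}}{\Gamma(\alpha/\kappa)},\qquad s=\frac{k+\alpha}{\kappa}. \tag{2.1}$$

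Define $\hat L$ on polynomials in the same way, with $\hat m_k$ in place of $m_k$. Then $(\rho,\sigma)$ is admissible exactly when $\hat L(q^2)>0$ and $\hat L(\lambda q^2)>0$ for all real polynomials $q\ne0$ of degree less than $\rho$. In that case let $G$ be the measure with masses $\omega_j=\pi_je^{-\alpha^2\sigma^2/2}$ at the points $x_j=\beta_je^{-\alpha\sigma^2}$. It satisfies $\int p\,dG=\hat L(p)$ for $\deg p\le2\rho-1$.

For $0\le y\le1/e$, let $u(y)=\sum_{j\ge1}j^{j-1}y^j/j!$ be the solution in $[0,1]$ of $ue^{-u}=y$. Writing $u=u(\tau\lambda^\kappa)$, define

$$V(\lambda)=\frac{u-u^2/2}{\tau}\quad(\lambda\le Y),\qquad V(\lambda)=\frac{1/2+\kappa\log(\lambda/Y)}{\tau}\quad(\lambda\ge Y).$$

On $[0,Y]$ we have $\lambda V'(\lambda)=\kappa u/\tau$ and $1-u\asymp(1-\lambda/Y)^{1/2}$. Finally, define the real function

$$w(\lambda)=\frac{\kappa\lambda^{\alpha-1}}{\Gamma(\alpha/\kappa)\sqrt{2\pi\tau}}\int_{-\infty}^\infty\exp\{v^2/2\tau-\lambda^\kappa e^v\}\,d\theta,\qquad v=1+i\theta .$$

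The first lemma says that $w$ acts as a density for $L$ up to the point $Y$.

**Lemma 1.** a) Let $p$ be a finite linear combination of powers $\lambda^k$, $k\ge0$. For $x\ge Y$ let $p^\sharp(x)=\max\{|p(Ye^\zeta)|:|\zeta|\le\log(x/Y)\}$. Then

$$\Big|L(p)-\int_0^Ypw\,d\lambda\Big|\le C\int_Y^\infty x^Cp^\sharp(x)e^{-V(x)}dx .$$

b) For $0<\lambda<Y$ we have $|w(\lambda)|\le C\lambda^{\alpha-1}(1+\lambda)^\kappa e^{-V(\lambda)}$ and

$$w(\lambda)=\frac{\kappa\lambda^{\alpha-1}e^{-V(\lambda)}}{\Gamma(\alpha/\kappa)\sqrt{1-u}}\Big\{1+O\big(\tau^{1/2}(1-\lambda/Y)^{-3/4}\big)\Big\}.$$

In particular, $w\to f$ locally uniformly on $(0,\infty)$ as $\sigma\to0$.

*Proof:* a) We combine the formulas

$$e^{-\tau s^2/2}=\frac1{\sqrt{2\pi\tau}}\int e^{v^2/2\tau-sv}d\theta,\qquad \Gamma(s)e^{-sv}=\int y^{s-1}\exp(-ye^v)\,dy .$$

In the second formula $y=\lambda^\kappa$ follows a path, depending on $\theta$, along which $\log y$ is continuous. The point $y/Y^\kappa$ first runs along $[0,1]$. It then follows the arc $(1+i\varphi)e^{-i\varphi}$ as $\varphi$ goes from $0$ to $\theta$. It finishes along the ray $(1+r+i\theta)e^{-i\theta}$, $r\ge0$. On this ray $ye^v=(1+r+i\theta)/\tau$, so the formula follows from Cauchy's theorem. The segment $[0,1]$ contributes $\int_0^Ypw\,d\lambda$.

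Let $\ell$ be the arc length of $y/Y^\kappa$ measured from the point 1. It equals $\varphi^2/2$ on the arc and $\theta^2/2+r$ on the ray. Put $\chi(t)=t^2/2-1+\cos t\ge0$. On the arc, with $t=\theta-\varphi$,

$$\operatorname{Re}(v^2/2-\tau ye^v)=-\tfrac12-\ell-\chi(t)-\varphi(t-\sin t)\le-\tfrac12-\ell-\chi(t), \tag{2.2}$$

because $\varphi$ and $t$ have the same sign. On the ray the left side equals $-\frac12-\ell$.

Since $|y|\ge Y^\kappa$ on both pieces, we have $|\log(\lambda/Y)|\le\ell/\kappa$. Put $x=Ye^{\ell/\kappa}$, so that $|p(\lambda)|\le p^\sharp(x)$ and $(\frac12+\ell)/\tau=V(x)$. For fixed $\ell$, integration over $\theta$ gives a factor at most $2\int e^{-\chi(t)/\tau}dt+2\sqrt{2\ell}$. This and all remaining factors are at most $Cx^C$. As $|y|\le Y^\kappa(1+\ell)$, the double integral converges absolutely, and a) follows.

b) Move the line of integration to $v=u+i\theta$. The exponent becomes

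$$-V-\{(1-u)\theta^2/2+uR\}/\tau,\qquad R=e^{i\theta}-1-i\theta+\theta^2/2 .$$

Here $\operatorname{Re}R=\chi(\theta)\ge0$ and $|R|\le|\theta|^3/6$. Hence $|e^{-uR/\tau}-1|\le|\theta|^3/6\tau$, which gives the asymptotic formula. That formula gives the upper bound for $\lambda\le Y/2$. For $\lambda>Y/2$, note that the expression in braces has real part at least $\chi(\theta)$ and that $\tau^{-1/2}\le C\lambda^\kappa$. □

Next we find the degree at which polynomials reach the point $Y$. For $0\le s\le Y$ define

$$D(s)=\frac{\kappa}{\pi\tau}\int_0^{\pi/2}u(\tau s^\kappa\sin^{2\kappa}\varphi)\,d\varphi .$$

Thus

$$D(Y)=\frac{c_\kappa}{\sigma^2},\qquad c_\kappa=\frac1{\pi\kappa}\int_0^{\pi/2}u(e^{-1}\sin^{2\kappa}\varphi)\,d\varphi. \tag{2.3}$$

By Stirling's formula, $\tau D(s)$ is a power series in $(s/Y)^\kappa$ whose $j$th coefficient is positive and of order $j^{-2}$. Therefore

$$D(s)\asymp s^\kappa,\qquad cs^\kappa\le sD'(s)\le Cs^\kappa\log\frac2{1-s/Y}. \tag{2.4}$$

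Let $g(z)=2|\operatorname{Im}\arcsin\sqrt z|$ be the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. It vanishes on $[0,1]$ and satisfies $g(z)\le2|z|^{1/2}$. For $x>s$ we have $x\,\partial_xg(x/s)=\sqrt{x/(x-s)}$. Moreover,

$$V(x)=2\int_0^xg(x/s)\,dD(s),\qquad 0\le x\le Y. \tag{2.5}$$

To check this, note that $V$ is a positive combination of powers $x^a$, and that the term of $D$ corresponding to $x^a$ is $(a/\pi)s^a\int_0^{\pi/2}\sin^{2a}\varphi\,d\varphi$. For each term, integration by parts reduces (2.5) to a beta integral.

Call an integer $n$ *safe* if $n\le D((1-\delta)Y)$. For a safe $n$, define $b$ by $D(b)=n$, so that $b^\kappa\asymp n$, and put

$$U(z)=\int_0^bg(z/s)\,dD(s),\qquad \eta=\tfrac13\min(1,Y/b-1),\qquad b'=b(1+2\eta).$$

Then $b'\le(1-\delta/3)Y$ and $n\eta^{3/2}\ge cn^\varepsilon$. We record four consequences of these definitions.

First, $2U=V$ on $[0,b]$. For $b<x\le Y$,

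$$x(V-2U)'(x)=2\int_b^x\sqrt{x/(x-s)}\,dD(s)\ge cn(1-b/x)^{1/2},$$

and the left side is increasing for $x\ge Y$. So $2U\le V$ on $[0,\infty)$, and

$$e^{2U(x)-V(x)}\le\{b(1+\eta)/x\}^{cn\sqrt\eta}\qquad\text{for }x\ge b(1+\eta). \tag{2.6}$$

Second, $U(z)=\int\log|z-x|\,d\mu(x)+\text{constant}$, where $\mu$ is the mixture of the arcsine laws on $[0,s]$, $s\le b$, with weight $dD(s)$. So on a disc centred at $Y$, the maximum of $U$ is at the rightmost point. The points $Ye^\zeta$ in Lemma 1a lie in the disc of this kind whose rightmost point is $x$. Also, $U$ is nondecreasing on $[0,\infty)$, and $U\le C_1n$ on $|z|=b$ for some constant $C_1$.

Third, $g$ is Hölder continuous on $\mathbb C$ with exponent $\min(\kappa,1)/2$. Hence $U$ changes by at most 1 over distances $n^{-C}$. By Cauchy's estimate, a bound for a polynomial by $e^U$ passes to its derivative at the cost of a factor $n^C$.

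Fourth, let $P$ be a real polynomial of degree $n$ with zeros at the points where $\mu([0,x])=\frac12,\frac32,\ldots,n-\frac12$. The counting function of its zeros is within 1 of $\mu([0,x])$. With a suitable leading coefficient, integration by parts gives

$$\big|\log|P(z)|-U(z)\big|\le2\log\Big(1+\frac b{\operatorname{dist}(z,[0,b])}\Big),\qquad \Big|\frac{\lambda P'}{P}-\lambda U'\Big|\le\frac b{\lambda-b}\quad(\lambda>b). \tag{2.7}$$

Since $|P(x+iy)|$ increases with $|y|$, it follows that $|P|\le n^Ce^U$ on $\mathbb C$.

To allow for sampling error, say that $\hat m$ is *accurate to order* $\rho$ if

$$|\hat m_k-m_k|\le e^{-C_0\rho}\rho^{k/\kappa},\qquad k\le2\rho-1 .$$

Exact moments are accurate to every order. Suppose that $n\le\rho$, $\deg p\le\min(3n,2\rho-1)$ and $|p|\le e^{3C_1n}$ on $|z|=b$. The $k$th coefficient of $p$ is at most $e^{3C_1n}b^{-k}$ in modulus, and $b^{-k}\rho^{k/\kappa}\le(C\rho/n)^{3n/\kappa}\le e^{C\rho}$. We fix $C_0$ so large that, for all such $p$, accuracy implies

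$$|\hat L(p)-L(p)|\le e^{-\rho}. \tag{2.8}$$

**Lemma 2.** Let $\hat m$ be accurate to order $\rho$, and let $n<\rho$ be safe.

a) If $\deg p\le2n+1$ and $|p(z)|\le(1+|z|)(e^{2U(z)}+e^{2U(b)})$ on $\mathbb C$, then

$$\hat L(p)=\int_0^{b'}pw\,d\lambda+O(\exp(-cn^\varepsilon)).$$

b) Let $q$ be real with $\deg q\le n$, and put $\|q\|=\max_{[0,b]}|q|e^{-V/2}$. Then $|q|\le\|q\|e^U$ on $\mathbb C$, and

$$n^{-C}\|q\|^2\le\hat L(\lambda^iq^2)\le n^C\|q\|^2,\qquad i=0,1 .$$

c) If $(\rho,\sigma)$ is admissible, then $\int e^{2U}dG\le n^C$.

*Proof:* a) By Lemma 1 and (2.8), the error is at most $e^{-\rho}+C\int_{b'}^\infty x^Ce^{2U-V}dx$. By (2.6), the integral is at most $n^C\exp(-cn\eta^{3/2})$.

b) The function $\log|q|-U$ is subharmonic outside $[0,b]$ and bounded above near infinity. The maximum principle gives $|q|\le\|q\|e^U$. Now a) and Lemma 1b give the upper bound.

For the lower bound, let the maximum defining $\|q\|$ be attained at $x$. Since $|q'|\le n^C\|q\|e^U$, we have $|q|e^{-V/2}\ge c\|q\|$ on a subinterval of $[0,b]$ of length $n^{-C}$ that contains $x$. Since $\tau^{1/2}\delta^{-3/4}\to0$, Lemma 1b gives $w\ge c\lambda^{\alpha-1}e^{-V}$ on all of $(0,b']$. Apply a).

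c) By (2.7), $e^{2U(\lambda)}\le n^C|P(\lambda+iy)|^2$ for real $\lambda$, where $y$ is a suitable negative power of $n$. The function $|P(\lambda+iy)|^2$ is the sum of the squares of two real polynomials with norms at most $n^C$. Apply b). □

**Lemma 3.** There is a constant $c>0$ such that, almost surely for all large $T$, the empirical moments are accurate to every order $\rho\ge2$ satisfying

$$\rho\le c\log T\quad(\kappa\le1),\qquad \rho\log\rho\le c\log T\quad(\kappa>1). \tag{2.9}$$

*Proof:* We have $E(N^j\mid\lambda)\le(\lambda+j)^j$ and $m_j\le(Cj)^{j/\kappa}$. So the $L^4$ norm of $N(N-1)\cdots(N-k+1)$ is at most $A_k=(Ck)^{k\max(1,1/\kappa)}$. Markov's inequality for fourth moments gives

$$\Pr(|\hat m_k-m_k|>T^{-1/8}A_k)\le CT^{-3/2}.$$

By the Borel–Cantelli lemma, eventually $|\hat m_k-m_k|\le T^{-1/8}A_k$ for all $k\le\log T$. This implies accuracy when (2.9) holds with a small $c$. □

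## 3. The Smoothing Parameter

Lemma 2b shows that $(\rho,\sigma)$ is admissible until $\rho$ is close to $D(Y)$. We now show that admissibility fails just beyond $D(Y)$. The size of the error term will be needed in Section 4.

**Theorem 4.** Let $f$ be given by (1.3). If $\rho$ is large and $\hat m$ is accurate to order $\rho$, then

$$|\rho\sigma_\rho^2-c_\kappa|\le\rho^{-2/3+2\varepsilon},$$

where $c_\kappa$ is defined in (2.3).

*Proof:* By (2.4), $D(Y)-D((1-\delta)Y)\le C\tau^{-1}\delta\log(1/\tau)$. If $\rho\sigma^2=c_\kappa-\rho^{-2/3+2\varepsilon}$, it follows that $\rho-1$ is safe, so $(\rho,\sigma)$ is admissible.

Now let $\rho\sigma^2=c_\kappa+\rho^{-2/3+2\varepsilon}$, and suppose that $(\rho,\sigma)$ is admissible. We construct a polynomial $r$ for which $\hat L(r)$ is small and $\int r\,dG$ is large. Put

$$n=\lfloor D((1-2\delta)Y)\rfloor,\qquad n_1=\lfloor D((1-\delta)Y)\rfloor,$$

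$$K=\lceil\delta\tau^{-1-\varepsilon/10}\rceil,\qquad d_0=\delta\tau^{\varepsilon/4},\qquad \Delta=\delta^{3/2}/\tau=\tau^{-3\varepsilon/2}.$$

Let $b,U,P$ belong to $n$, and let $D(b_1)=n_1$. Then $b/Y=1-2\delta+O(\tau)$ and $b_1/Y=1-\delta+O(\tau)$. Comparing powers of $\tau$ gives $n_1-n\le K$, $n+2K+1\le\rho$, and

$$K\sqrt{d_0}\to\infty,\qquad K\sqrt{d_0}=o(\Delta),\qquad \tau^2Kd_0^{-3/2}=o(\delta),\qquad K=o(n\sqrt\delta). \tag{3.1}$$

Let $Q_k(\lambda)=\cos(k\arccos(2\lambda/b-1))$ be the Chebyshev polynomial on $[0,b]$. It satisfies $|Q_k(z)|\le e^{kg(z/b)}$, and $Q_k(\lambda)=\cosh(kg(\lambda/b))$ for $\lambda\ge b$. Define

$$q=PQ_{n_1-n},\qquad p=P^2Q_K^2,\qquad \lambda_0=b(1+d_0).$$

*Step 1: the integral of $q^2$ is large.* By (2.4), (2.5) and (2.7),

$$\log|q(b_1)|-\tfrac12V(b_1)\ge\int_b^{b_1}\{g(b_1/b)-g(b_1/s)\}\,dD(s)-C\log n\ge c\Delta .$$

Lemma 2b, applied with $n_1$, gives

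$$\int q^2dG\ge e^{c\Delta}. \tag{3.2}$$

*Step 2: the polynomial $r$.* Put $h=\tau/\kappa$ and

$$Bp(\lambda)=\kappa^{-1}e^{-\tau/2-\alpha h}\{\alpha p(e^{-h}\lambda)+e^{-h}\lambda\,p'(e^{-h}\lambda)\}.$$

Applying $\Gamma(s+1)=s\Gamma(s)$ in (2.1) gives the identity $L(\lambda^\kappa p)=L(Bp)$.

Let $\Pi$ be the Taylor polynomial of $\lambda^\kappa$ at $Y$ of degree $M\in\{2K,2K+1\}$, where $M$ is chosen so that $\binom{\kappa}{M+1}\le0$. Then $\Pi(\lambda)\ge\lambda^\kappa$ for $\lambda\ge Y$. Define

$$r=\Pi p-Bp .$$

Its degree is at most $2n+4K+1\le\min(3n,2\rho-1)$, and $L(r)=L((\Pi-\lambda^\kappa)p)$.

We estimate this by Lemma 1. Since $\sum_j|\binom\kappa j|<\infty$, the modulus of $(\Pi-\lambda^\kappa)p$ at $x\le Y$, and its $\sharp$-function at $x\ge Y$, are at most

$$n^C(1+x)^\kappa e^{2U(x)}\cdot|x/Y-1|^Me^{2Kg(x/b)}.$$

The factor after the dot is at most 1 for $x\le b$. It is also at most 1 for $b\le x\le1.1Y$, because $e^{g(x/b)}\le4x/b$. For $x\ge1.1Y$ it is at most $(x/Y)^{CK}$, which is absorbed by (2.6) because $K=o(n\sqrt\delta)$. Hence $|L(r)|\le n^C$, and (2.8) gives

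$$\Big|\int r\,dG\Big|\le n^C. \tag{3.3}$$

*Step 3: $r\ge q^2$ on $[\lambda_0,\infty)$.* For $\lambda>b$ put $S(\lambda)=h(\alpha+\lambda p'/p)$. All zeros of $p$ lie in $[0,b]$, so $S$ is a positive, decreasing, convex function of $\log\lambda$.

Let $\lambda=b(1+d)$ with $d_0/2\le d\le4\delta$. We have $2hbU'(b)=u(\tau b^\kappa)=1+O(\sqrt\delta)$. By (2.4),

$$bU'(b)-\lambda U'(\lambda)=\int_0^b\Big(\sqrt{\frac b{b-s}}-\sqrt{\frac\lambda{\lambda-s}}\Big)dD(s)=O\big(\tau^{-1}\sqrt d\,\log(1/\tau)\big).$$

Together with (2.7), this shows that $\alpha$ and $P^2$ contribute $1+O(\sqrt\delta\log(1/\tau))$ to $S$. The factor $Q_K^2$ contributes

$$2hK\tanh(Kg(1+d))\sqrt{(1+d)/d}\asymp\tau Kd^{-1/2}.$$

Therefore

$$S(\lambda)-1\asymp\tau Kd^{-1/2}\ge c\sqrt\delta\,\tau^{-\varepsilon/10},\qquad d_0/2\le d\le4\delta. \tag{3.4}$$

Compare the values at $d_0/2$ and $d_0$, and use convexity and $h=o(d_0)$. Uniformly for $\lambda\ge\lambda_0$, we obtain

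$$0\le S(e^{-h}\lambda)-S(\lambda)\le C\tau^2Kd_0^{-3/2}=o(\delta).$$

Since $1/\tau=eY^\kappa$, it follows that

$$\frac{Bp(\lambda)}{p(\lambda)}=\frac{e^{-\tau/2}}\tau S(e^{-h}\lambda)\exp\Big\{-\frac1h\int_0^hS(e^{-t}\lambda)\,dt\Big\}\le Y^\kappa\{S(\lambda)e^{1-S(\lambda)}+o(\delta)\}.$$

If $d_0\le d\le4\delta$, then (3.4) gives $Se^{1-S}\le1-c\delta\tau^{-\varepsilon/5}$, while $\Pi\ge Y^\kappa(1-C\delta)$. If $d\ge4\delta$, then $Se^{1-S}\le1$, while $\Pi\ge\lambda^\kappa\ge Y^\kappa(1+c\delta)$. In both cases

$$r\ge c\delta Y^\kappa p\ge p\ge q^2 .$$

*Step 4: the contradiction.* On $[0,\lambda_0]$ we have $|\Pi|\le CY^\kappa$. The bounds for $P$ and $Q_k$, with Cauchy's estimate for $p'$, give

$$|r|+q^2\le n^Ce^{CK\sqrt{d_0}}e^{2U}$$

there. By Lemma 2c and (3.1), the $G$-integral of this function is at most $e^{o(\Delta)}$. Step 3 and (3.2) now give $\int r\,dG\ge e^{c\Delta}-e^{o(\Delta)}$. Since $\Delta$ grows like a positive power of $n$, this contradicts (3.3). □

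For the gamma distribution the constant does not depend on the shape $\alpha$, and it equals

$$c_1=\frac12\sum_{j=1}^\infty\frac{j^{j-1}}{j!}\binom{2j}j(4e)^{-j}\approx0.160 .$$

This is a limit, and it is not a guide for very small $\rho$. For the exponential distribution with exact moments, $2\sigma_2^2=2\log(3/2)\approx0.81$.

## 4. Asymptotic Results

Throughout this section $\rho\to\infty$, $\hat m$ is accurate to order $\rho$, and $(\rho,\sigma)$ is admissible. Let $n$ be the largest safe integer less than $\rho$, and let $b,U,P$ belong to $n$. Theorem 4 and (2.4) give

$$\sigma=O(\rho^{-1/2}),\qquad \rho-n=O(\rho^{1/3+2\varepsilon})=o(\sqrt\rho). \tag{4.1}$$

The letter $J$ denotes any compact interval in $(0,\infty)$, and constants may now depend on $J$. For $\kappa\ge1$ define

$$I=\int_0^bs^{-1/2}dD(s)\asymp\rho^{1-1/(2\kappa)},\qquad \psi(x)=\frac I{\pi\sqrt x}. \tag{4.2}$$

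We first count the atoms of $G$ and then describe their local arrangement.

**Lemma 5.** The number of atoms of $G$ in $J$ is $o(\sqrt\rho)$ if $\kappa<1$, and it is $(1+o(1))\int_J\psi$ if $\kappa\ge1$.

*Proof:* Let $W$ be the orthogonal polynomial of degree $n+1$ for $G$, with zeros $\xi_j>0$. For $z<0$, Gaussian quadrature and Lagrange interpolation give

$$\max_{\deg q\le n}\frac{q(z)^2}{\int q^2dG}=W(z)^2\sum_j\frac{e_j}{(z-\xi_j)^2},$$

with constants $e_j>0$. For fixed $z$, the left side is $\exp\{2U(z)+O(\log n)\}$, by Lemma 2b and (2.7).

Fix $a>1$. The ratio of the values of the sum at $z=-a$ and $z=-1$ lies in $[a^{-2},1]$. Hence

$$\sum_j\log\frac{a+\xi_j}{1+\xi_j}=U(-a)-U(-1)+O(\log n).$$

The summand is a decreasing function of $\xi_j$ with values in $[0,\log a]$. Zeros of consecutive orthogonal polynomials interlace, so raising the degree by one changes the sum by at most $\log a$. At degree $\rho$ the zeros are the $x_j$. By (4.1),

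$$\sum_{j=1}^\rho\log\frac{a+x_j}{1+x_j}=U(-a)-U(-1)+o(\sqrt\rho),\qquad U(-a)=2\int_0^b\operatorname{arcsinh}\sqrt{a/s}\;dD(s).$$

Suppose $\kappa<1$, and choose $t$ with $\kappa/2<t<\min(\kappa,1/2)$. The integrand is $O(s^{-t})$, so $U(-a)=O(b^{\kappa-t})=o(\sqrt\rho)$. This proves the first claim.

Suppose $\kappa\ge1$. Then $U(-a)/I\to2\sqrt a$ and $I\ge c\sqrt\rho$, so

$$\frac1I\sum_j\log\frac{a+x_j}{1+x_j}\to2(\sqrt a-1)=\int_0^\infty\log\frac{a+x}{1+x}\,\frac{dx}{\pi\sqrt x}.$$

The measures with masses $1/\{I(1+x_j)\}$ at the $x_j$ are therefore bounded. These integrals determine any limit on $[0,\infty]$, since their derivative in $a$ is a Stieltjes transform plus the mass at infinity. This proves the second claim. □

For $\kappa\ge1$ and $\xi\in J$, let $\nu_\xi$ be the measure with masses $\omega_j\psi(\xi)/f(\xi)$ at the points $\psi(\xi)(x_j-\xi)$.

**Lemma 6.** Let $\kappa\ge1$. Then $G$ gives mass $O(1/I)$ to each subinterval of $J$ of length $1/I$. Every vague limit $\nu$ of the measures $\nu_\xi$, where $\xi\in J$ may vary with $\rho$, has the following properties.

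a) Each interval of length $X\ge2$ has mass $X+O(\log X)$.

b) Each atom has mass at most 1. If some atom has mass 1, then $\nu$ is a translate of counting measure on the integers.

*Proof:* Let $\Lambda=G-w1_{[0,b']}\,d\lambda$. Its total variation is bounded, by Lemma 2a and the positivity of $w$ on $(0,b']$.

Let $z$ be bounded, with $|\operatorname{Im}z|\ge1/n$. Then $U(z)=O(I)=o(n)$, so $U(z)\le U(b)$. Lemma 2a therefore applies to $n^{-C}$ times the polynomial $(P(z)^2-P(\lambda)^2)/(z-\lambda)$, and the $\Lambda$-integral of this polynomial is $O(n^C)$. Also $\int P^2\,d|\Lambda|\le n^C$. Dividing by $P(z)^2$ and using (2.7), we obtain

$$\Big|\int\frac{d\Lambda(\lambda)}{z-\lambda}\Big|\le n^Ce^{-2U(z)}. \tag{4.3}$$

The derivative of $2\arcsin\sqrt{z/s}$ is $\{z(s-z)\}^{-1/2}$, and any bounded range of $s$ contributes $O(1)$ to $I$. So, locally uniformly in $x>0$, as $y\to0$ and $\rho\to\infty$,

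$$U(x+iy)\ge(1-o(1))\,\pi\psi(x)|y|. \tag{4.4}$$

Write $\psi=\psi(\xi)$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. For fixed $0<a<1$ and real $v$, put

$$\Phi(z)=\psi\operatorname{sinc}^2\big(a\{\psi(z-\xi)-v\}\big)\,e^{-\psi(z-\xi)^2},$$

where $\psi(z-\xi)$ denotes a product. On the lines $\operatorname{Im}z=\pm\psi^{-1/2}$,

$$|\Phi(z)|\le\psi\exp\{1+2\pi a\sqrt\psi-\psi\cdot(\operatorname{Re}z-\xi)^2\}.$$

Express $\int\Phi\,d\Lambda$ by Cauchy's formula on these lines. In a small fixed neighbourhood of $\xi$, (4.3) and (4.4) bound the integrand by $n^Ce^{-c\sqrt\psi}$, because $a<1$. Elsewhere the Stieltjes transform is $O(\sqrt\psi)$, and the contribution is $O(e^{-c\psi})$. Since $\psi\ge c\sqrt n$, we conclude that $\int\Phi\,d\Lambda\to0$. As $w\to f$ locally uniformly,

$$\int\operatorname{sinc}^2(a(x-v))\,e^{-x^2/\psi}\,d\nu_\xi(x)\to1/a$$

uniformly for $\xi\in J$.

Taking $a=1/2$ and $v=0$ gives the bound on short intervals. That bound, used on a slightly larger $J$, lets us pass to the limit $\nu$ and then let $a\uparrow1$. Thus

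$$\int\operatorname{sinc}^2(x-v)\,d\nu(x)=1\qquad\text{for all real }v. \tag{4.5}$$

Integrating (4.5) over an interval of values of $v$ gives a). Taking $v$ at an atom shows that its mass is at most 1. If the mass is 1, all remaining mass lies at integer distances from $v$. Then (4.5) shows that each of these points has mass 1. □

For $0<\gamma<\infty$ define

$$\vartheta_\gamma(v,\lambda)=1+2\sum_{k=1}^\infty e^{-2k^2\gamma^2\lambda}\cos2\pi kv,\qquad \Psi(\gamma)=\int_0^\infty f(\lambda)\int_0^1|\vartheta_\gamma(v,\lambda)-1|\,dv\,d\lambda,$$

and put $\Psi(0)=2$ and $\Psi(\infty)=0$. Testing against $\cos2\pi v$ gives

$$\Psi(\gamma)\ge\int_0^\infty e^{-2\gamma^2\lambda}f(\lambda)\,d\lambda>0,\qquad\gamma<\infty. \tag{4.6}$$

Also let $H(y)=\pi^{-1}\int_0^{\pi/2}u(y\sin^2\varphi)\,d\varphi$. This function increases from 0 to $c_1$ on $[0,1/e]$.

**Theorem 7.** Let $f$ be given by (1.3). Suppose that $\rho\to\infty$, $\hat m$ is accurate to order $\rho$, and $(\rho,\sigma)$ is admissible.

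a) If $\kappa<1$, then $\|\tilde f-f\|_1\to2$.

b) If $\kappa=1$ and $\rho\sigma^2\to t$, then $t\le c_1$ and

$$\|\tilde f-f\|_1\to\Psi(\gamma),\qquad \gamma=\int_0^{H^{-1}(t)}y^{-1/2}\,dH(y).$$

Whether or not $\rho\sigma^2$ converges, $\liminf\|\tilde f-f\|_1\ge1.39^{-\alpha}$.

c) If $\kappa>1$, then $\|\tilde f-f\|_1\to0$ if and only if $\sigma\rho^{1-1/(2\kappa)}\to\infty$. The choice $\sigma^2=t/\rho$ with $0<t<c_\kappa$ is eventually admissible and meets this condition.

By Lemma 3, these conclusions hold almost surely for the empirical moments under (2.9), even when $\rho$ and $\sigma$ are chosen from the data.

*Proof:* The function $\int\mathcal K(\lambda,x)\,dG(x)$ differs from $\tilde f$ by $O(\sigma)$ in $L^1$, so we may use it in place of $\tilde f$.

Suppose first that every $J$ contains $o(1/\sigma)$ atoms. For fixed $A$, the set of $\lambda\in J$ with $|\log(\lambda/x_j)|\le A\sigma$ for some $j$ has length $o(1)$. On the rest of $J$, the density $f$ has mass $F(J)-o(1)$, while $\tilde f$ has mass at most $2e^{-A^2/2}$. Hence $\|\tilde f-f\|_1\to2$. By Lemma 5 and (4.1), this proves a).

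For $\kappa\ge1$ we will show that

$$\sigma I\to\gamma\in[0,\infty]\quad\text{implies}\quad\|\tilde f-f\|_1\to\Psi(\gamma). \tag{4.7}$$

The case $\gamma=0$ follows from Lemma 5 and the preceding paragraph. For the other cases fix a large $X$, and call $[\xi,\xi+X/\psi(\xi))$ a *cell*. By Lemma 6a and compactness, uniformly for $\xi\in J$,

$$G(\text{cell})=\{1+O(X^{-1}\log X)+o(1)\}F(\text{cell}). \tag{4.8}$$

*The case $\gamma=\infty$.* Fix $\lambda$ in the interior of $J$, and cover $J$ by consecutive cells. The function $\mathcal K(\lambda,\cdot)$ has total variation $O(1/\sigma)$, and it tends to zero uniformly outside $J$. So (4.8) gives

$$\tilde f(\lambda)=\{1+O(X^{-1}\log X)\}\int\mathcal K(\lambda,x)\,dF(x)+O\big(X/(\sigma I)\big)+o(1).$$

Let $\rho\to\infty$ and then $X\to\infty$. We obtain $\tilde f(\lambda)\to f(\lambda)$, and Scheffé's theorem gives convergence in $L^1$.

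*The case $0<\gamma<\infty$.* Put $a_j=\omega_j\psi(x_j)/f(x_j)$. By Lemma 6b, $a_j\le1+o(1)$ uniformly for $x_j\in J$. By (4.8), the sum of these $a_j$ is asymptotic to $\int_J\psi$. By Lemma 5, so is their number. Hence $a_j\to1$ uniformly, once $o(I)$ exceptional atoms are removed.

By (4.8), every cell contains an atom. So for all $\xi\in J$ outside a set of length $o(1)$, there is a nonexceptional atom within distance $O(1/I)$ of $\xi$. Along any sequence of such points $\xi$, Lemma 6b shows that every limit of $\nu_\xi$ is counting measure on some lattice $v_0+\mathbb Z$.

In the coordinates of $\nu_\xi$, the lognormal kernel tends to a normal density with standard deviation $\gamma\sqrt\xi/\pi$. Its tails are controlled by the bound on short intervals in Lemma 6. By the Poisson summation formula, along a subsequence with this limit,

$$\tilde f(\xi+v/\psi(\xi))-f(\xi)\,\vartheta_\gamma(v-v_0,\xi)\to0$$

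uniformly for $0\le v\le1$. Integration over a period removes $v_0$. Therefore, in measure for $\xi\in J$,

$$\int_0^1|\tilde f-f|(\xi+v/\psi(\xi))\,dv\to f(\xi)\int_0^1|\vartheta_\gamma(v,\xi)-1|\,dv .$$

The bound on short intervals also shows that $\tilde f$ is uniformly bounded on compact subsets of $(0,\infty)$, so we may integrate over $\xi$. The maps $\xi\mapsto\xi+v/\psi(\xi)$ tend to the identity, and their derivatives tend to 1. Hence

$$\int_J|\tilde f-f|\,d\lambda\to\int_Jf(\lambda)\int_0^1|\vartheta_\gamma(v,\lambda)-1|\,dv\,d\lambda .$$

The same argument gives $\int_J\tilde f\to F(J)$. So the complement of $J$ contributes at most $2(1-F(J))+o(1)$. Letting $J$ increase to $(0,\infty)$ proves (4.7).

Part c) follows from (4.2), (4.6), (4.7) and Theorem 4, by passing to subsequences.

For b) we have $D(s)=H(\sigma^2s)/\sigma^2$. Thus $H(\sigma^2b)=n\sigma^2\to t$ and $\sigma I=\int_0^{\sigma^2b}y^{-1/2}dH(y)$, which gives the stated limit. For every admissible $\sigma$,

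$$\sigma I\le\gamma_*=\int_0^{1/e}y^{-1/2}dH(y)=\sqrt e\sum_{j=1}^\infty\frac{j^j}{(2j-1)\,j!}\binom{2j}j(4e)^{-j}.$$

The first six terms of the sum add to less than $0.2476$. By Stirling's bounds, each later term is at most $7/(13\pi\sqrt2\,j^2)$, and these add to less than $0.0187$. So $\gamma_*<0.439$. By (4.6), every limit point of the error is at least $(1+2\gamma_*^2)^{-\alpha}\ge1.39^{-\alpha}$. □

As an illustration, the motor insurance data used by Carriere (1993) have $\hat m_1=.131735$ and $\hat m_2=.024132$. The gamma distribution with these moments has $\alpha\approx2.56$. If it is the true risk distribution, then under the conditions of Theorem 7 the lower limit of the $L^1$ error is at least $0.43$ for every rule for choosing $\sigma$, even when the moments are known exactly.
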